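\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fm}{\mathfrak m}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{Spectral Concentration at and below the Connectivity Scale\\
in Spherical Random Geometric Graphs}
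\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the adjacency matrix of the random geometric graph on
$\mathbb S^{d-1}$ with edge density $p$ and cap threshold $\tau$.
Fernandez and Zhu proved $\|A-\E A\|=O(\sqrt{np\log n}+np\tau)$ for
$np\ge C\log n$. We determine the order of this norm for every $d\ge3$ and
every $1/n\le p\le p_0$, with matching upper and lower bounds. Unless both the
dimension and the average degree are small, we also determine the leading
constant. As $p\to0$,
\[
 \|A-\E A\|=(1+o(1))\Bigl(\theta+\frac{np}{\theta}\Bigr),\qquad
 \theta=\max\bigl\{\sqrt{np},\ np\tau,\ \sqrt{\Delta-np}\bigr\},
\]
where $\Delta$ is the typical maximum degree. At the connectivity scale
$np\asymp\log n$, this holds whenever $d\to\infty$ and gives a phase diagram
with three regions. At bounded average degree, it holds for
$d\gg\log n/\log\log n$. Below that dimension, clusters of vertices with shared
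neighborhoods produce larger eigenvalues, whose order we identify. The main
tool is a leave-one-out inequality that turns bounds on short walks into a
sharp bound on the whole spectrum.
\end{abstract}

\section{Introduction}

A spherical random geometric graph is built from independent uniform points
$U_1,\ldots,U_n\in\mathbb S^{d-1}$ by joining $i$ and $j$ when
$\langle U_i,U_j\rangle\ge\tau$. The threshold is tuned so that each edge has
probability $p$. The operator norm of the centered adjacency matrix controls
expansion, spectral embedding, and synchronization in this model
\cite{LMSY23,FZ}. We are mainly interested in the range $np=O(\log n)$, where
degrees no longer concentrate and the dependence between edges acts together
with rare local configurations.

\paragraph{Spectral concentration in geometric graphs}
Liu, Mohanty, Schramm, and Yang \cite{LMSY23} bounded the nontrivial
eigenvalues at the scale $\max\{np\tau,\sqrt{np}\log^4n\}$, under hypotheses
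that require a large average degree. The closest earlier result is that of
Fernandez and Zhu \cite{FZ}. For $p\le p_0$, $np\ge C_D\log n$, and $d\ge3$,
they show that
\begin{equation}\label{eq:FZ}
 \|A-\E A\|\le C_D\bigl(\sqrt{np\log n}+np\tau\bigr)
\end{equation}
with probability at least $1-n^{-D}$. They conjecture that the factor
$\sqrt{\log n}$ is unnecessary. When $np\asymp\log n$, the right side of
\eqref{eq:FZ} has the order of the degree, and for smaller $np$ the theorem
does not apply. Cao and Zhu \cite{CZ} identify the limiting bulk spectrum in
high dimension, and Fan and Montanari \cite{FM} study the norm of dense
inner-product kernel matrices. Neither result covers the extreme eigenvalues of
sparse graphs.

\paragraph{Outliers in sparse random graphs}
For $G(n,p)$, the centered norm has order $\sqrt{np}$ when $np\gtrsim\log n$
\cite{FO}. It is governed by the maximum degree $\Delta$ when $np\ll\log n$
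\cite{KS,BBK}. Tikhomirov and Youssef \cite{TY} and Alt, Ducatez, and Knowles
\cite{ADK} described the transition: the nontrivial spectral edge is
asymptotic to $\theta+np/\theta$, with $\theta^2=\max\{np,\Delta-np\}$. These
results use independent edges. They transfer to the geometric graph in
dimensions so large that the two models are close in total variation
\cite{LMSY22,DMSWX}, but there the geometry has no effect. This leaves the
following question.
\begin{center}
\textit{What determines the spectral edge when geometry and degree
fluctuations both matter?}
\end{center}
We show that four mechanisms account for it: the semicircular bulk, the latent
coordinates, single vertices of high degree, and clusters of nearby vertices
that share many neighbors. The first three combine into one explicit formula.
The fourth matters only in low dimension.

\section{Main results}

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, $d\ge3$,
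and define $\tau$ by $\Pp\{\langle U_1,U_2\rangle\ge\tau\}=p$. Set
$A_{ij}=\one_{\{\langle U_i,U_j\rangle\ge\tau\}}$ for $i\ne j$, and $A_{ii}=0$.
We write
\[
 B=A-\E A,\qquad k=np,\qquad \ell=\log n,\qquad L=\log(1/p).
\]

\subsection{The operator norm in every dimension}

Let $\cI(x)=x\log(x/k)-x+k$. For $D\ge0$, let $\Delta_D>k$ solve
$\cI(\Delta_D)=(1+D)\ell$. This is the maximum degree at probability level
$n^{-D}$. Define
\[
 \theta_D=\max\bigl\{\sqrt k,\ k\tau,\ \sqrt{\Delta_D-k}\bigr\},\qquad
 \rho_D=\theta_D+\frac{k}{\theta_D}.
\]
The cluster scale $\Xi$ is given by
\[
 w=\log\Bigl(e+\frac\ell k\Bigr),\qquad
 \kappa=\frac{\ell}{(w+d)\log(2+d/w)},\qquad
 \Xi=\sqrt{\frac{\kappa\ell}{w}}.
\]
It is the norm of a complete bipartite graph with parts of sizes $\kappa$ and
$\ell/w$.

\begin{theorem}[Spherical matrix concentration, two-sided form]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every
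$D\ge0$ and $\eps\in(0,1)$ there are $C,p_0>0$ such that, whenever
$1/n\le p\le p_0$ and $d\ge3$:
\begin{enumerate}
\item[(i)] with probability at least $1-\eps n^{-D}$,
\[
 \|A-\E A\|\le(1+\eps)\rho_D+C\,\Xi;
\]
\item[(ii)] with probability at least $1-\eps$,
\[
 \|A-\E A\|\ge\max\{(1-\eps)\rho_0,\ c\,\Xi\}.
\]
\end{enumerate}
\end{theorem}

The corollaries below concern sequences with $p\to0$ and $np\ge1$, and their
conclusions hold with probability tending to one.

\begin{corollary}[Order and leading constant]\label{cor:order}
In every dimension $d\ge3$,
\[
 \|A-\E A\|\asymp\sqrt{np}+np\tau+\sqrt{\ell/w}+\Xi.
\]
If $d\gg\min\{\ell/\log\ell,\ (\ell/k)^2\}$, then $\|A-\E A\|=(1+o(1))\rho_0$.
\end{corollary}

\paragraph{Comparison with Fernandez--Zhu.}
If $np\ge\log n$, then $\Delta_D=O(np)$ and $\Xi=O(np\tau)$. In that range,
part (i) gives $\|A-\E A\|\le C_D(\sqrt{np}+np\tau)$ with probability at least
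$1-n^{-D}$. This is the conjectured form of \eqref{eq:FZ}.
Theorem~\ref{thm:main} goes further by lowering the degree requirement to
$np\ge1$, by identifying the two additional terms that then appear, and by
matching the upper bound from below. In the low-dimensional range where $\Xi$
is not $o(\rho_0)$, we obtain the order of the norm but not its leading
constant.

\subsection{The connectivity scale}

\begin{corollary}[Phase diagram]\label{cor:critical}
Suppose $np/\log n\to b\in(0,\infty)$, and let $\alpha_b>1$ solve
$b(\alpha\log\alpha-\alpha+1)=1$. If $1\ll d\ll\log^2n$, then
$\|A-\E A\|=(1+o(1))np\tau$. If $d/\log^2n\to\zeta\in(0,\infty]$, then
\[
 \frac{\|A-\E A\|}{\sqrt{np}}=t+\frac1t+o(1),\qquad
 t=\sqrt{\max\{1,\ 2b/\zeta,\ \alpha_b-1\}}.
\]
\end{corollary}

The limit equals $2$ exactly when $\zeta\ge2b$ and $b\ge1/(\log4-1)$. The
second condition is the Erd\H os--R\'enyi threshold of \cite{TY,ADK}. The first
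marks a transition of Baik--Ben Arous--P\'ech\'e type \cite{BBP} caused by the
latent coordinates.

\subsection{Bounded average degree}

\begin{corollary}[The critical dimension]\label{cor:bounded}
If $1\le np=O(1)$, then
\[
 \|A-\E A\|\
 \begin{cases}
 \asymp\ \ell/\log\ell,& 3\le d\le\log\ell,\\[2pt]
 \asymp\ \ell\big/\sqrt{d\,\log\ell\,\log(2+d/\log\ell)},
   &\log\ell\le d\lesssim\ell/\log\ell,\\[2pt]
 =(1+o(1))\sqrt{\ell/\log\ell},& d\gg\ell/\log\ell.
 \end{cases}
\]
\end{corollary}

The first line has the order of the clique number in fixed dimension
\cite{Penrose}, and the last is the Erd\H os--R\'enyi value. That value is too
small by an unbounded factor whenever $d\ll\log n/\log\log n$.

\subsection{Proof overview}

\paragraph{From short walks to the spectral edge}
Put $H=B/\theta_D$. We split a long walk at its first visit to a vertex $i$,
which is the polynomial version of the Schur complement formula. If walks of
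some length $r\gg\log\log n$ are under control, then column $i$ of $H^q$ is
nearly a linear function of column $i$ of $H$, with coefficients independent of
$U_i$. Integrating over $U_i$ alone gives a contraction inequality for
$\tr H^{2q}$. No correlation estimate for long cycles is needed.

\paragraph{Controlling short walks}
For small degrees, we show that balls are close to trees and contain few
vertices of unusual degree. This step and the radial test vector in the lower
bound follow the approach to $G(n,p)$ in \cite{KS,ADK,TY}. For large degrees we
use concentration on the sphere. The covariance of a column is controlled by
the decoupling--Chernoff argument of \cite{FZ}, which builds on \cite{KRM}.

\paragraph{Clusters}
In low dimension, balls are far from trees. We show instead that the
high-degree vertices near any given vertex fall into a few tight clusters, each
of size $O(\kappa)$.

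\paragraph{Organization and notation}
Section~\ref{sec:frame} develops the leave-one-out argument, and
Section~\ref{sec:local} verifies its hypothesis. Section~\ref{sec:low} treats
low dimension. Section~\ref{sec:proof} proves the main results. Two auxiliary
lemmas are proved in the appendices.

We work along a sequence with $p\to0$ and $k\ge1$, pass to subsequences freely,
and take $n$ large. We fix $D$ and abbreviate $\Delta=\Delta_D$ and
$\theta=\theta_D$. An event is \emph{very likely} if it fails with probability
$o(n^{-D})$. The Euclidean and operator norms are both written $\|\cdot\|$, and
$P_Z$ is the coordinate projection onto $Z$. Constants may depend on $D$.

\section{A leave-one-out framework for spectral concentration}\label{sec:frame}

\subsection{Concentration inputs}

Let $\cC(x)=\{y:\langle x,y\rangle\ge\tau\}$ and
$h(x,y)=\one_{\cC(x)}(y)-p$. Let $T$ be the integral operator of $h$ on
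$L^2(\sigma)$. It acts on linear functions by
$\lambda_1=\E[\langle U_1,U_2\rangle A_{12}]$. Let $T_\perp$ have kernel
$h(x,y)-d\lambda_1\langle x,y\rangle$. For $0<\beta\le1$, call $x$ and $y$
\emph{$\beta$-close} if $\|x-y\|\le\beta\sqrt{1-\tau^2}$.

\begin{lemma}[Cap estimates]\label{lem:caps}
As $p\to0$, the following hold uniformly in $d\ge3$.
\begin{enumerate}
\item[(a)] $(2-o(1))L(1-\tau^2)\le(d-1)\tau^2\le2L$. In particular,
$\tau^2\ge L/(d+L)$.
\item[(b)] $\|T\|=\lambda_1=(1+o(1))p\tau$ and
$\|T_\perp\|\le\lambda_1\min\{1,2\tau\}$.
\item[(c)] A cap of angular radius $\arcsin(\beta\sqrt{1-\tau^2})$ has measure
between $\tau p\beta^{d-1}$ and $p\beta^{d-1}$. It contains all points that are
$\beta$-close to its center.
\item[(d)] If $x,y$ are not $\beta$-close, then
$\sigma(\cC(x)\cap\cC(y))\le p\exp(-(d-1)\tau^2\beta^2/8)$.
\end{enumerate}
\end{lemma}

For a kernel $K$, let $T_K$ be its integral operator and let
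$[K]=(K(U_i,U_j)\one_{\{i\ne j\}})_{i,j\le n}$. The next lemma is the
kernel estimate of \cite{FZ} with leading constant close to one.

\begin{lemma}[Kernel matrices]\label{lem:kernel}
Let $K(x,y)$ be a bounded function of $\langle x,y\rangle$. Suppose that
$\E K(U_1,U_2)^2\le v$ and $\Pp\{|K(U_1,U_2)|>b\}\le n^{-D-3}$. Then, for each
$\eps>0$, it is very likely that
\[
 \|[K]\|\le(1+\eps)n\|T_K\|+C_\eps\bigl(\sqrt{nv\ell}+b\ell\bigr).
\]
\end{lemma}

Since $\cI(k+t)=\int_0^t\log(1+u/k)\,du$, for $t\ge0$ and $0<\delta\le1$ we have
\begin{equation}\label{eq:rate}
 \tfrac t2\log(1+\tfrac tk)\le\cI(k+t)\le t\log(1+\tfrac tk),\qquad
 \delta^2\cI(k+t)\le\cI(k+\delta t)\le\delta\,\cI(k+t).
\end{equation}
These inequalities and the binomial Chernoff bound give
\begin{equation}\label{eq:deg}
 2\theta^2\ge\Delta\asymp k+\frac\ell w\gtrsim\frac{\ell}{\log\ell},\qquad
 \Pp\bigl\{\max_i\deg(i)>(1+\delta)\Delta\bigr\}\le n^{-D-\delta}.
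\end{equation}

\subsection{The local condition}

Assume $k/\theta^2\to\nu\in[0,1]$ and put $z_0=1+\nu$, so that
$\rho_D/\theta\to z_0$. Let $c_{2j}=\frac{\nu^j}{j+1}\binom{2j}{j}$ and
$c_{2j+1}=0$ be the semicircle moments. For $z\ge z_0$,
\[
 \fm(z):=\sum_{s\ge0}c_sz^{-s-1}=\frac2{z+\sqrt{z^2-4\nu}}.
\]
Thus $\fm(z_0)=1$, and $\fm(z)<1$ for $z>z_0$. Set
\[
 H=B/\theta,\qquad \gamma=n\lambda_1/\theta,\qquad
 \omega=\gamma^2d/n,\qquad v_i=\sqrt\omega\,U_i.
\]
By Lemma~\ref{lem:caps}, $\gamma\le1+o(1)$ and $\omega\le CpL\to0$. Let $V$
have rows $v_i^\top$. By \cite[Theorem~4.6.1]{Ver}, a matrix with $m$
independent uniform unit rows in $\mathbb R^d$ has norm at most
\begin{equation}\label{eq:rows}
 C\bigl(1+\sqrt{m/d}\bigr)\quad\text{with probability at least }1-2e^{-m-d}.
\end{equation}
Hence $\|V\|\le C_*$ is very likely, for an absolute constant $C_*$.

From now on, $K$ and $K_\perp$ denote the kernels of $T^2$ and $T_\perp^2$. Put
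\begin{equation}\label{eq:Sigma}
 \Sigma=\frac n{\theta^2}\bigl(K(U_i,U_j)\bigr)_{i,j}
 =VV^\top+\nu_nI+\frac n{\theta^2}[K_\perp],\qquad
 \nu_n=\frac{k(1-p)}{\theta^2}-\omega\ge0.
\end{equation}
For $W\subset[n]$, write $X_W=P_WXP_W$ for an $n\times n$ matrix $X$, and
$V_W=P_WV$. For $i\in W$, let $g_i=H_We_i$. If $\E_i$ denotes integration over
$U_i$, then
\begin{equation}\label{eq:cov}
 n\E_i[g_ig_i^\top]=\Sigma_{W\setminus i},\qquad
 n\E_i[g_iv_i^\top]=\gamma V_{W\setminus i},\qquad
 n\E_i[v_iv_i^\top]=\gamma^2I_d.
\end{equation}

\begin{definition}
Let $r=r_n$ be integers with $\log\ell\ll r\le\ell$, and let $\delta>0$. A set
$W\subset[n]$ is \emph{good} if:
\begin{enumerate}
\item[(G1)] $\Sigma_W\preceq(1+\delta)I+V_WV_W^\top$ and $\|V_W\|\le C_*$;
\item[(G2)] for every $i\in W$, both $\|H_W^re_i\|$ and
$\|H_{W\setminus i}^{r-1}g_i\|$ are at most $(z_0+\delta)^r$;
\item[(G3)] the set
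$Z=\{i\in W:|(H_W^s)_{ii}-c_s|>\delta\text{ for some }s\le1/\delta\}$ satisfies
$|Z|\le\delta n$ and $\|H_W^rP_Z\|\le(z_0+\delta)^r$.
\end{enumerate}
Put $N_0=n-\lceil\ell^4\rceil$. Let $\cG(W)$ be the event that all subsets of
$W$ with at least $N_0$ elements are good. The \emph{local condition} holds if,
for some choice of $r$, the event $\cG([n])$ is very likely for each fixed
$\delta>0$.
\end{definition}

The event $\cG(W)$ depends only on $(U_j)_{j\in W}$, is symmetric in these
points, and implies $\cG(W\setminus i)$. High moments must be restricted to
such an event, as in \cite{TY}, because rare large degrees dominate the
unrestricted moments.

\subsection{The upper bound}

\begin{proposition}[Local-to-global bound]\label{prop:upper}
Under the local condition, $\|H\|\le z_0+\eps$ is very likely for each $\eps>0$.
\end{proposition}

\begin{proof}
Put $z=z_0+\eps/2$, $y=z_0+\eps/4$, $\chi=y/z<1$, and
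$q=\lceil\ell^2\rceil$. Let $\delta\le\eps/4$ be a small constant. The
constants $C$ in this proof depend on $\eps$ but not on $\delta$. Define
\[
 M_N=\E\bigl[\one_{\cG([N])}\tr H_{[N]}^{2q}\bigr].
\]
By Markov's inequality, it suffices to show that $M_n\le n^2z^{2q}$. Suppose
that this fails.

\proofstep{Step 1: Choice of the sample size.}
Let $N$ be the largest integer in $(N_0,n]$ with $M_{N-1}\le(1+\delta)M_N$. It
exists, since otherwise $(1+\delta)^{\ell^4}\le M_{N_0}\le n^{2q+1}$. By
maximality,
\[
 M:=M_N\ge M_n>n^2z^{2q}.
\]
For the rest of the proof, $H,V,\cG,Z$ refer to $W=[N]$. Fix $i\le N$, and
write $H_i=H_{[N]\setminus i}$ and $\cG_i=\cG([N]\setminus i)$. The quantities
\[
 \cT_i=\tr H_i^{2q},\qquad \cS_i=\tr(V^\top H_i^{2q}V)
\]
do not depend on $U_i$, and $\cS_i\le C\cT_i$ on $\cG_i$. Moreover,
$\E[\one_{\cG_i}\cT_i]=M_{N-1}$. Set
\[
 Q=\E\bigl[\one_\cG\tr(V^\top H^{2q}V)\bigr],\qquad
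 Q'=\E[\one_{\cG_i}\cS_i].
\]
Both are at most $CM$. For a random vector $X$, put
$\|X\|_*=(N\,\E\|X\|^2)^{1/2}$.

\proofstep{Step 2: Removing one vertex.}
Let $\xi_0=e_i$ and $\xi_t=H_i^{t-1}g_i$ for $t\ge1$. Splitting each walk at
its first visit to $i$ gives
\begin{equation}\label{eq:walk}
 H^q=H_i^q+\sum_{s=0}^q\xi_{q-s}(H^se_i)^\top,\qquad
 H^qe_i=\sum_{s=0}^q(H^s)_{ii}\,\xi_{q-s}.
\end{equation}
Work on $\cG$. Put $\alpha_s=\|H^se_i\|$, $\beta_s=\|\xi_s\|$, and
$R_i=\max\{z^q,\alpha_q,\beta_q\}$. Define $\varrho$ by
$R_i=y^q\varrho^{q-r}$, so that $\varrho\ge1/\chi$. By the spectral theorem,
$\alpha_s$ is log-convex for $s\ge0$ and $\beta_s$ is log-convex for $s\ge1$.
Since $\alpha_0=\beta_0=1$ and $\alpha_1=\beta_1$, (G2) implies
\[
 \alpha_s,\beta_s\le y^s\varrho^{(s-r)_+}\qquad(0\le s\le q).
\]
It follows that
\begin{equation}\label{eq:interp}
 \alpha_s\beta_{q-s}\le R_i\chi^{\min\{s,q-s,r\}},\qquad
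 |(H^s)_{ii}|\,\beta_{q-s}\le R_i\chi^{\min\{s,r\}}.
\end{equation}
For the second bound, use $|(H^s)_{ii}|\le\alpha_s$ when $s\le q-r$, and
$|(H^s)_{ii}|\le\alpha_r\alpha_{s-r}$ when $s>q-r$. We also have
$\beta_{q-s}\le R_iz^{-s}$ for $s\le q-r$. Define
\[
 \psi(x)=\sum_{s\le1/\delta}c_sx^{q-1-s},\qquad u_i=\psi(H_i)g_i,
\]
and note that
\begin{equation}\label{eq:psi}
 |\psi(x)|\le\fm(z)\max\{|x|,z\}^q.
\end{equation}
Because $q\chi^r\to0$, \eqref{eq:walk} and \eqref{eq:interp} give, on $\cG$,
\begin{equation}\label{eq:stable}
 \|H^q-H_i^q\|_{\mathrm F}\le CR_i,\qquad
 \|H^qe_i-u_i\|\le C\delta R_i\quad\text{if }i\notin Z.
\end{equation}

\proofstep{Step 3: Error terms.}
By symmetry, $\|\one_\cG H^qe_i\|_*^2=M$. On $\cG_i$, \eqref{eq:cov} and (G1)
give $n\E_i\beta_q^2\le C(\cT_i+n)$. Hence $\E[\one_\cG R_i^2]\le CM/n$.
Minkowski's inequality and \eqref{eq:stable} now show that
\[
 \E[\one_\cG\cT_i]=M+o(M),\qquad \E[\one_\cG\cS_i]=Q+o(M).
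\]
Let $\cA=\cG\cap\{i\notin Z\}$ and $\cB=\cG_i\setminus\cA$. Interlacing gives
$\cT_i\le\tr H^{2q}$. Using symmetry and $|Z|\le\delta n$, we obtain
\begin{equation}\label{eq:bad}
 \E[\one_\cB\cT_i]\le M_{N-1}-\E[\one_\cG\cT_i]+\frac{\delta n}NM\le C\delta M,
 \qquad\text{and hence}\qquad Q'\le Q+C\delta M.
\end{equation}
On $\cG$, (G3) also gives
\[
 \sum_{j\in Z}\|H^qe_j\|^2\le y^{2r}\tr H^{2q-2r}
 \le\chi^{2r}\bigl(\tr H^{2q}+nz^{2q}\bigr).
\]
Together with \eqref{eq:stable} and symmetry, this proves
\begin{equation}\label{eq:column}
 \|\one_\cG H^qe_i-\one_\cA u_i\|_*\le C\delta\sqrt M.
\end{equation}

\proofstep{Step 4: Two contraction inequalities.}
By \eqref{eq:cov}, (G1), and \eqref{eq:psi},
\[
 \|\one_{\cG_i}u_i\|_*^2\le\fm(z)^2\bigl((1+\delta)M_{N-1}+Q'\bigr)+Cnz^{2q}.
\]
Since $\cA\subset\cG_i$, \eqref{eq:column} yields the first inequality,
\begin{equation}\label{eq:first}
 M\le\fm(z)^2(M+Q')+C\delta M.
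\end{equation}

For the second, symmetry gives
$Q=N\,\E[\one_\cG\langle H^qe_i,H^qVv_i\rangle]$. Let $u_i'=H_i^qVv_i$. By
\eqref{eq:stable},
\[
 \|\one_\cG(H^qVv_i-u_i')\|_*\le C\sqrt{\omega M}=o(\sqrt M).
\]
The vector $u_i'$ is linear in $U_i$, because $H_ie_i=0$. Hence
$\E_i\|u_i'\|^2=\gamma^2\cS_i/n$ and
$\E_i\|u_i'\|^4\le3(\gamma^2\cS_i/n)^2$. In particular,
$\|\one_{\cG_i}u_i'\|_*^2\le CM$. Two applications of Cauchy--Schwarz and
\eqref{eq:bad} give
\[
 \|\one_\cB u_i'\|_*^2\le C\,\E\bigl[\one_{\cG_i}\cT_i(\E_i\one_\cB)^{1/2}\bigr]
 \le C\bigl(M_{N-1}\E[\one_\cB\cT_i]\bigr)^{1/2}\le C\sqrt\delta\,M.
\]
These bounds and \eqref{eq:column} show that
$Q\le N\,\E[\one_{\cG_i}\langle u_i,u_i'\rangle]+C\delta^{1/4}M$. On $\cG_i$,
\eqref{eq:cov} and \eqref{eq:psi} give
\[
 n\E_i\langle u_i,u_i'\rangle=\gamma\tr\bigl(V^\top\psi(H_i)H_i^qV\bigr)
 \le\gamma\,\fm(z)\bigl(\cS_i+Cnz^{2q}\bigr).
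\]
Using \eqref{eq:bad} once more, we conclude that
\[
 Q'\le\gamma\,\fm(z)Q'+C\delta^{1/4}M.
\]
Since $\limsup\gamma\,\fm(z)<1$, this gives $Q'\le C\delta^{1/4}M$. Then
\eqref{eq:first} implies $1\le\fm(z)^2+C\delta^{1/4}$, which is false for small
$\delta$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}[Bulk edge and geometric outlier]\label{prop:lower}
Assume the local condition, and suppose that $\nu=1$ or $\gamma\to1$. Then
$\Pp\{\|H\|\le z_0-\eps\}\to0$ for each $\eps\in(0,1)$.
\end{proposition}

\begin{proof}
If $\nu=1$, then (G3) gives $\|H\|^{2j}\ge c_{2j}-\delta$ for $2j\le1/\delta$.
The claim follows because $c_{2j}^{1/2j}\to2=z_0$.

Suppose $\gamma\to1$. Let $\cE(W)=\cG(W)\cap\{\|H_W\|\le z_0-\eps\}$. The
probabilities $\pi_N=\Pp(\cE([N]))$ decrease in $N$. For $N_0\le N\le n$, let
$R=(z_0-H_{[N]})^{-1}$, let $x$ be the first column of $V_{[N]}$, and put
\[
 b_N=\E\bigl[\one_{\cE([N])}x^\top Rx\bigr]\in[0,C_*^2/\eps].
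\]
Fix $N>N_0$ and $i\le N$, and let $R',x'$ be the same objects for
$[N]\setminus i$. The Schur complement formula gives
$(Rx)_i=R_{ii}(x_i+f_i)$, where $f_i=g_i^\top R'x'$. Thus
\[
 b_N=N\,\E\bigl[\one_{\cE([N])}R_{ii}\,x_i(x_i+f_i)\bigr].
\]
On $\cE([N])\cap\{i\notin Z\}$, cut the series
$R_{ii}=\sum_s(H_{[N]}^s)_{ii}z_0^{-s-1}$ at $s=\delta^{-1/2}$. Since
$\fm(z_0)=1$, this shows that $R_{ii}\to1$ uniformly as $\delta\to0$. Also
$\Pp(\cE([N])\cap\{i\in Z\})\le2\delta$. Therefore
\[
 \bigl\|\one_{\cE([N])}R_{ii}-\one_{\cE([N]\setminus i)}\bigr\|_{L^4}
 \le\delta'+(\pi_{N-1}-\pi_N)^{1/4},
\]
where $\delta'\to0$ as $\delta\to0$. On $\cE([N]\setminus i)$, we have
$n^2\E_ix_i^4\le C$, and \eqref{eq:cov} gives
\[
 n\E_ix_i^2=\gamma^2,\qquad n\E_if_i^2\le C,\qquad
 n\E_i[x_if_i]=\gamma\,x'^\top R'x'.
\]
H\"older's inequality with exponents $4,4,2$ now yields
\[
 b_N\ge b_{N-1}+\pi_{N-1}-C\delta'-C(\pi_{N-1}-\pi_N)^{1/4}-o(1).
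\]
Average this over $N_0<N\le n$. The numbers $b_N$ are bounded and the
differences $\pi_{N-1}-\pi_N$ sum to at most one, so $\pi_n\le C\delta'+o(1)$.
Since $\Pp(\cG([n]))\to1$ and $\delta$ is arbitrary, the claim follows.
\end{proof}

\section{Proofs of the local condition}\label{sec:local}

\subsection{Small degrees}

Put $C_1=50(D+4)$.

\begin{proposition}\label{prop:sparse}
The local condition holds if $k\le\exp(\ell^{1/3})$ and
$d\ge C_1\ell/\log\ell$.
\end{proposition}

In this subsection we assume these two inequalities and set
\[
 r=\lceil\ell^{1/2}\rceil,\qquad m=\lceil\ell^{1/5}\rceil,\qquad
 \eta=\exp(-\ell^{9/10}).
\]
Thus $m=o(\theta)$, $\Delta=e^{o(r)}$, and $\Delta^r=\eta^{-o(1)}$. Call two
points \emph{separated} if they are not $\ell^{-1/40}$-close.
Lemma~\ref{lem:caps} gives $(d-1)\tau^2\gtrsim\ell/\log\ell$, and hence
\begin{equation}\label{eq:sep}
 \Pp\{U_1,U_2\text{ not separated}\}\le n^{-D-4},\qquad
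 \sigma(\cC(x)\cap\cC(y))\le p\eta\quad\text{for separated }x,y.
\end{equation}
Fix $\delta_1\in(0,1)$. Call a vertex $j$ \emph{irregular} if
$|\deg(j)-k|>\delta_1\Delta$, and \emph{regular} otherwise. For each $i$, fix a
breadth-first spanning tree of the graph ball of radius $3r$ around $i$.

\begin{lemma}[Structure of balls]\label{lem:balls}
It is very likely that all degrees are at most $(1+\delta_1)\Delta$, that at
most $\eta n$ vertices are irregular, and that each of these balls has the
following two properties. It contains fewer than $m$ irregular vertices, and
each of its vertices lies on fewer than $m$ of its non-tree edges.
\end{lemma}

\begin{proof}
The degree bound is \eqref{eq:deg}. By \eqref{eq:sep}, it is enough to count
configurations whose points are pairwise separated. Put
$t_0=3r(m+1)=O(\ell^{7/10})$.

Suppose a vertex $u$ has non-tree edges to $j_1,\ldots,j_m$. List the tree path
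from the root to $u$, and then the paths from the root to $j_1,\ldots,j_m$,
omitting repetitions. The list has at most $t_0$ vertices besides the root, and
each of them has its parent earlier in the list. No $j_a$ is an ancestor or a
child of $u$, so each $j_a$ has two earlier neighbors. Exposing the points in
this order and using \eqref{eq:sep}, we bound the expected number of such lists
by
\[
 \sum_{t\le t_0}n\bigl(k(t_0+1)^2\bigr)^t\eta^m
 \le\exp\bigl(O(\ell^{31/30})-\ell^{11/10}\bigr)=o(n^{-D}).
\]

Next, condition on separated positions for a set $F$ of at most $t_0+1$
vertices, $m$ of which are marked. For a marked $j$, let $X_j$ be its number of
neighbors outside $F$. Since $t_0=o(\Delta)$, irregularity of $j$ forces
$|X_j-k|\ge t:=\delta_1\Delta/2$. Put $s=\log(1+t/k)=O(\ell^{1/3})$, and choose
$s_j\in\{-s,s\}$. The region covered by at least two marked caps has measure at
most $m^2p\eta$. Therefore
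\[
 \log\E e^{\sum_js_jX_j}
 \le(n-|F|)p\sum_j(e^{s_j}-1)+km^2\eta(e^{ms}+m)
 =k\sum_j(e^{s_j}-1)+o(1).
\]
Apply the exponential Markov inequality for each choice of signs, using
$e^{-s}-1+s\le e^s-1-s$. By \eqref{eq:rate}, all marked vertices are irregular
with conditional probability at most
\[
 2^{m+1}e^{-m\cI(k+t)}\le n^{-c'm},\qquad c'=\delta_1^2/5.
\]
If a ball contains $m$ irregular vertices, they lie on a tree with at most
$t_0$ edges. The expected number of marked trees of this size is
$\exp(O(\ell^{31/30}))=n^{o(m)}$, so this has probability $o(n^{-D})$.
Finally, the expected number of separated $m$-sets of irregular vertices is at
most $\binom nm n^{-c'm}$. By Markov's inequality, more than $\eta n$ irregular
vertices occur with probability at most
$(2n^{-c'}/\eta)^m+o(n^{-D})=o(n^{-D})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Fix $\delta$, and take $\delta_1$ small in terms of $\delta$.

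\proofstep{Step 1: Covariance.}
We have $K(x,y)=\sigma(\cC(x)\cap\cC(y))-p^2$. Thus $|K|\le p$ everywhere,
$\E|K|\le2p^2$, and $|K|\le2p\eta$ on separated pairs. It follows that
$\E K_\perp^2\le\E K^2\le5p^3\eta$. Since $d\lambda_1^2\le Cp^2L\le p\eta$,
Lemma~\ref{lem:kernel} applies to $K_\perp$ with $v=5p^3\eta$ and $b=3p\eta$.
By \eqref{eq:Sigma}, it is very likely that
\[
 \|\Sigma-VV^\top\|\le\frac k{\theta^2}
 +\Bigl(1+\frac\delta2\Bigr)\gamma^2\min\{1,2\tau\}^2+o(1).
\]
If $\tau\le\theta^{-1/2}$, the second term is $o(1)$. Otherwise the first term
is at most $1/(\tau\theta)=o(1)$. In both cases the sum is at most $1+\delta$.
This gives (G1) for all $W$.

\proofstep{Step 2: The norm of a ball.}
Work on the event of Lemma~\ref{lem:balls}. From a ball, delete the non-tree
edges and the edge from each irregular vertex to its parent. The deleted edges
form a graph of norm at most $2m$. In each remaining rooted tree, the root has
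at most $k+\theta^2+\delta_1\Delta$ children, and every other vertex has at
most $k+\delta_1\Delta$. Schur's test with the weight $\theta^{-\text{depth}}$
bounds the norm of this forest by $\theta+(k+\delta_1\Delta)/\theta$. Hence the
ball has norm at most $(z_0+3\delta_1)\theta$, and
\begin{equation}\label{eq:ball}
 \|A^re_i\|\le\bigl((z_0+3\delta_1)\theta\bigr)^r\qquad\text{for all }i.
\end{equation}

\proofstep{Step 3: Centering.}
For every $W$ and $x$, we have $\|B_W\|\le3\Delta$,
$\|A_Wx\|_1\le2\Delta\|x\|_1$, and $\|(B_W-A_W)x\|\le p\sqrt n\|x\|_1$. Let $x$
be a unit vector with at most $n\sqrt\eta$ nonzero entries. For $s\le r$ and
any sets $W_1,\ldots,W_s$, telescoping gives
\begin{equation}\label{eq:center}
 \|(B_{W_s}\cdots B_{W_1}-A_{W_s}\cdots A_{W_1})x\|
 \le s(3\Delta)^s\eta^{1/4}=o(1).
\end{equation}
Since $0\le A_W\le A$ entrywise, \eqref{eq:ball} and \eqref{eq:center} give
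(G2).

\proofstep{Step 4: Exceptional vertices.}
Let $|W|\ge N_0$ and $S=\lfloor1/\delta\rfloor$. Let $Z'$ consist of the
vertices of $W$ within graph distance $S$ of an irregular vertex or of
$[n]\setminus W$. Then $|Z'|\le n\sqrt\eta$. Each ball of radius $2r$ contains
at most $(m+n-N_0)(2\Delta)^{S+1}=e^{o(r)}$ vertices of $Z'$. Bounding the row
sums of $P_{Z'}A_W^{2r}P_{Z'}$ by \eqref{eq:ball}, and then using
\eqref{eq:center}, we obtain
\[
 \|H_W^rP_{Z'}\|\le e^{o(r)}(z_0+3\delta_1)^r+o(1)\le(z_0+\delta)^r.
\]
It remains to show that $Z\subset Z'$. Let $i\in W\setminus Z'$ and $s\le S$.
The non-tree edges of the ball around $i$ have norm $o(\theta)$. By
\eqref{eq:center}, $(H_W^s)_{ii}$ therefore differs by $o(1)$ from
$\theta^{-s}$ times the number of closed walks of length $s$ from $i$ in the
spanning tree. Each vertex of depth less than $S$ has
$(\nu+O(\delta_1))\theta^2$ children. Counting walks by Dyck paths gives
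$(H_W^s)_{ii}=c_s+O_S(\delta_1)$. For small $\delta_1$ this shows $i\notin Z$,
and (G3) follows.
\end{proof}

\subsection{Large degrees}

\begin{proposition}\label{prop:dense}
The local condition holds if $k\ge\exp(\ell^{1/3})$ and $k\tau^2=O(\ell)$.
\end{proposition}

\begin{proof}
Take $r=\lceil\log^2\ell\rceil$, so that $\ell^{O(r)}=k^{o(1)}$. We write
$X\approx Y$ if $|X-Y|\le k^{-1/10}\ell^{O(r)}$, an error that tends to zero.
Lemma~\ref{lem:caps} gives $d\ge k/\ell^2$ and $\|T_\perp\|\le C\ell/n$.

\proofstep{Step 1: Global bounds.}
By Lemma~\ref{lem:kernel}, it is very likely that $\|H\|\le\ell$. By
\eqref{eq:Kperp} in Appendix~\ref{app:caps}, the same lemma applies to
$K_\perp$ with $b=Cp\ell/d$ and $v=p\|T_\perp\|^2$. It gives
\begin{equation}\label{eq:denseSigma}
 \|\Sigma-VV^\top-\nu_nI\|\le Ck^{-1}\bigl(\sqrt k\,\ell^{3/2}+\ell^4\bigr)
 \le k^{-1/3},
\end{equation}
which implies (G1). By \eqref{eq:rows} and a union bound, it is also very
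likely that any $\lceil k^{4/5}\rceil$ of the points $U_j$ form a matrix of norm
at most $C$. This property and the bounds on $\|H\|$ and $\|V\|$ pass to
subsets of the sample.

\proofstep{Step 2: Concentration in one latent vector.}
Fix $W$ with $|W|\ge N_0$, a vertex $i\in W$, and $s\le2r$. Put
$W'=W\setminus i$. Condition on $(U_j)_{j\in W'}$, and assume that these points
have the three properties just listed. Let
$g(x)=(h(x,U_j)/\theta)_{j\in W'}$, and let $f(x)$ be either
$g(x)^\top H_{W'}^sg(x)$ or $\sqrt\omega\,g(x)^\top H_{W'}^sV_{W'}x$.

Put $\beta=k^{-1/4}d^{-1/2}$. The density of $\langle x,U_j\rangle$ at $\tau$
is $(d-1)\lambda_1/(1-\tau^2)\le Cp\sqrt{dL}$. It varies by a factor $1+o(1)$
on $[\tau-\beta,\tau+\beta]$, so this interval has probability at most
$Cpk^{-1/4}\sqrt L$. Call $x$ \emph{typical} if $\cC(x)$ contains at most $2k$
of the points and at most $k^{4/5}$ of them satisfy
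$|\langle x,U_j\rangle-\tau|\le\beta$. By the Chernoff and Markov inequalities,
the atypical set has measure at most $e^{-\sqrt k}$, outside an event of
probability $e^{-\sqrt k}$.

Let $x$ be typical and $\|x-x'\|\le\ell^4/\sqrt d$. Fewer than
$\lceil k^{4/5}\rceil$ indices satisfy $|\langle x-x',U_j\rangle|>\beta$, since
otherwise $k^{4/5}\beta^2\le C\ell^8/d$. Hence $\|g(x)\|^2\le3$ and
$\|g(x)-g(x')\|^2\le2k^{-1/5}$, so that $f(x)\approx f(x')$. By concentration
on the sphere \cite[Section~5.1]{Ver}, all $x$ outside a set of measure
$4e^{-c\ell^8}$ are within distance $\ell^4/\sqrt d$ of both
$\{f\le\operatorname{med}f\}$ and $\{f\ge\operatorname{med}f\}$. Since
$|f|\le Cn\ell^s$ everywhere, it follows that $f(U_i)\approx\E_if(U_i)$ with
conditional probability at least $1-e^{-\ell^7}$. There are only
$e^{O(\ell^5)}$ choices of $W,i,s$. It is therefore very likely that all these
approximations hold together.

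\proofstep{Step 3: A recursion for short walks.}
Let $a_s=|W|^{-1}\sum_{i\in W}(H_W^s)_{ii}$ and
$b_s=|W|^{-1}\tr(V_W^\top H_W^sV_W)$. The matrix $H_W^s-H_{W'}^s$ has rank at
most $2s$. Thus Step 2, \eqref{eq:cov}, and \eqref{eq:denseSigma} give
\begin{equation}\label{eq:forms}
 g_i^\top H_{W'}^sg_i\approx\nu_na_s+b_s,\qquad
 g_i^\top H_{W'}^sV_{W'}v_i\approx\gamma b_s.
\end{equation}
Split a closed walk at its first return to $i$. Also, insert \eqref{eq:walk}
into $b_s=|W|^{-1}\sum_i\langle H_W^se_i,V_Wv_i\rangle$. These two operations
give
\[
 (H_W^s)_{ii}\approx\sum_{t\le s-2}(\nu_na_t+b_t)(H_W^{s-2-t})_{ii}
 \quad(s\ge1),\qquad
 b_s\approx\omega a_s+\gamma\sum_{t<s}a_{s-1-t}b_t.
\]
Define nonnegative numbers by $\bar a_0=1$ and the exact recursions
\[
 \bar a_s=\sum_{t\le s-2}(\nu_n\bar a_t+\bar b_t)\bar a_{s-2-t}\quad(s\ge1),
 \qquad
 \bar b_s=\omega\bar a_s+\gamma\sum_{t<s}\bar a_{s-1-t}\bar b_t.
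\]
After division by $\ell^s$, the empirical quantities of index $s$ are bounded.
Each step of the recursion then multiplies the error by $O(r)$, and
$(Cr)^{2r}=\ell^{O(r)}$. So $(H_W^s)_{ii}\approx\bar a_s$ and
$b_s\approx\bar b_s$ for $s\le2r$. For fixed $s$ we have $\bar b_s\to0$ and
$\bar a_s\to c_s$. Hence $Z$ is empty and (G3) holds.

Finally, let $z=z_0+\delta/2$, and choose a constant $\alpha\in(0,1)$ with
$1+\nu\alpha^2<z\alpha$. The partial sums
$F_S=\sum_{s\le S}\bar a_sz^{-s-1}$ and $G_S=\sum_{s\le S}\bar b_sz^{-s-1}$
satisfy
\[
 zF_S\le1+(\nu_nF_{S-1}+G_{S-1})F_{S-1},\qquad
 G_S\le\omega F_S+\gamma F_{S-1}G_{S-1}.
\]
By induction, $F_S\le\alpha$ and $G_S\le\omega\alpha/(1-\gamma\alpha)=o(1)$ for
all $S$. Thus $\bar a_s,\bar b_s\le z^{s+1}$. Taking $s=2r$, and also $s=2r-2$
in \eqref{eq:forms}, proves (G2).
\end{proof}

\section{Proof of the cluster bound in low dimension}\label{sec:low}

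\begin{proposition}\label{prop:low}
Fix $C_0>0$, and suppose $k\le2C_0\ell$ and $d\le C_1\ell/\log\ell$. For each
$\eps\in(0,1)$, it is very likely that $\|B\|\le(1+4\sqrt\eps)k+C\,\Xi$, where
$C$ depends only on $D,\eps,C_0$.
\end{proposition}

\begin{proof}
Here $\tau\to1$, $\Delta\asymp\ell/w$, and $\kappa\gtrsim1$. By \eqref{eq:deg},
we may assume that all degrees are at most $2\Delta$. We first prove
\begin{equation}\label{eq:lowA}
 \|A\|\le(1+\eps)k+C\,\Xi.
\end{equation}
Put $u=d/w$ and let $u_0$ be a large constant. If $u\le u_0$, then
$\Xi\gtrsim\Delta$ and \eqref{eq:lowA} is immediate. Assume $u>u_0$. The
constants in Steps 1--3 do not depend on $u_0$. We have
\[
 \kappa\asymp\frac{\ell}{d\log u},\qquad
 \Xi\asymp\frac{\Delta}{\sqrt{u\log u}},\qquad \Xi\gtrsim\sqrt\Delta.
\]

\proofstep{Step 1: Close pairs and codegrees.}
A binomial variable with mean $\mu$ is at least $t$ with probability at most
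$(e\mu/t)^t$. Consequently, for large $x$, a fixed set of measure at most
$pe^{-x}$ contains at most $C\ell/x$ sample points, except with probability
$n^{-D-4}$. Say \emph{close} for $u^{-1/10}$-close. By Lemma~\ref{lem:caps}(d),
the caps of two points that are not close meet in measure at most
$p\exp(-wu^{4/5}/16)$. Using also Lemma~\ref{lem:caps}(c), we find that the
following is very likely. Each sample point is close to at most $C\kappa$
sample points, and two vertices that are not close have at most
\[
 \kappa':=C\Delta u^{-4/5}
\]
common neighbors.

\proofstep{Step 2: Vertices of high degree form few clusters.}
Put $m=\lceil u^{3/5}\rceil$ and $t=\eps k+\Xi/2$. Condition on the positions
of a set $F$ of at most $2m+1$ vertices. Suppose that $m$ of them are marked
and that no two marked vertices are close. We claim that, except with
probability $2n^{-D-4}$, the vertices outside $F$ satisfy two conditions:
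\begin{enumerate}
\item[(a)] at most $C\kappa'$ of them have two or more marked neighbors;
\item[(b)] at most $m(k+t)$ of them have a marked neighbor.
\end{enumerate}
Claim (a) follows as in Step 1, since $m^2\le\exp(wu^{4/5}/32)$. Claim (b)
fails with probability at most $e^{-m\cI(k+t)}$. To estimate this, note that
$e^w=e+\ell/k\le Cwu(1+\Xi/k)$. Since $t/k\ge\eps$, it follows that
$w\le C\log u\cdot\log(1+t/k)$. By \eqref{eq:rate},
\[
 m\,\cI(k+t)\ge c\,u^{3/5}\,\Xi\,\frac{w}{\log u}
 \ge\frac{c\,u^{1/10}}{(\log u)^{3/2}}\,\ell\ge(D+4)\ell
\]
when $u_0$ is large. This proves the claim.

The expected number of connected marked sets $F$ is at most
$n(Cmk)^{2m}=n^{1+o(1)}$. So it is very likely that (a) and (b) hold for all of
them. For such an $F$, let $n_j$ be the number of marked neighbors of vertex
$j$. Step 1 gives $\sum_jn_j(n_j-1)\le m^2\kappa'$. By (a) and
Cauchy--Schwarz,
\[
 \sum_j(n_j-1)_+\le m\sqrt{(3m+C\kappa')\kappa'}\le Cmu^{-1/10}\,\Xi.
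\]
By (b), the marked degrees sum to at most
\[
 m(k+t)+3m+Cmu^{-1/10}\,\Xi\le m\bigl((1+\eps)k+\Xi\bigr).
\]
Let $Y$ be the set of vertices of degree greater than $(1+\eps)k+\Xi$. Any $m$
vertices in a graph ball of radius two lie in a connected set of size at most
$2m+1$. Hence such a ball does not contain $m$ vertices of $Y$ of which no two
are close. Taking a maximal family and using Step 1, we see that it contains at
most $C\kappa m$ vertices of $Y$.

\proofstep{Step 3: The adjacency norm.}
Split each row sum of $P_YA^2P_Y$ into close pairs and the remaining pairs.
This gives
\[
 \|AP_Y\|^2\le C\kappa\Delta+C\kappa m\kappa'\le C\kappa\Delta\le C\,\Xi^2.
\]
The graph induced outside $Y$ has norm at most $(1+\eps)k+\Xi$. Since
$\|A\|\le\|A_{[n]\setminus Y}\|+2\|AP_Y\|$, we obtain \eqref{eq:lowA}.

\proofstep{Step 4: Centering.}
Let $X_j=\sum_{i<j}A_{ij}$. The variables $X_j-(j-1)p$ are martingale
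differences with $L^s$ norm at most $C_sk$. By Burkholder's inequality, their
sum has $L^s$ norm at most $C_sk\sqrt n$ for every fixed $s\ge2$. Thus, with
$f=\one/\sqrt n$, it is very likely that $f^\top Af\ge(1-\eps)k$. Then
\eqref{eq:lowA} gives
\[
 \|Af-kf\|^2\le\|A\|^2-(1-2\eps)k^2\le9\eps k^2+C\,\Xi^2.
\]
The identity $B=A(I-ff^\top)+(Af-kf)f^\top+pI$ completes the proof.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}

If no suitable $p_0$ existed, Theorem~\ref{thm:main} would fail along a
sequence with $p\to0$ and $k\ge1$. It therefore suffices to prove (i) with
probability $1-o(n^{-D})$, and (ii) with probability $1-o(1)$, along a
subsequence of any such sequence. The constants $C$ and $c$ below do not depend
on the sequence.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:kernel}, applied to $h$, gives
$\|B\|\le(1+\eps/2)n\lambda_1+C(\sqrt{k\ell}+\ell)$. Choose $C_0=C_0(D,\eps)$
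so large that this is at most $(1+\eps)k\tau$ whenever $k\tau^2\ge C_0\ell$.

Now assume $k\tau^2\le C_0\ell$. If $k\ge\exp(\ell^{1/3})$ or
$d\ge C_1\ell/\log\ell$, the local condition holds by
Proposition~\ref{prop:dense} or \ref{prop:sparse}.
Proposition~\ref{prop:upper} then gives $\|B\|\le(1+\eps)\rho_D$. In the
remaining case $d=o(L)$, so $\tau\to1$ and $k\le2C_0\ell$. Since
$k\le(1+o(1))\rho_D$, Proposition~\ref{prop:low} with $(\eps/8)^2$ in place of
$\eps$ finishes the proof.
\end{proof}

\subsection{The lower bound}

In this subsection $D=0$. We use the fact that a sample of $n'$ uniform points
can be coupled to contain a Poisson process of intensity
$(n'-n'^{2/3})\sigma$, with probability $1-o(1)$.

\begin{lemma}[A vertex of large degree]\label{lem:hub}
If $\Delta\ge2k$ and $0<\delta<1/4$, then with probability $1-o(1)$ some vertex
has degree at least $(1-2\delta)\Delta$.
\end{lemma}

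\begin{proof}
Since $\cI(2k)\le\ell$, we have $k\le3\ell$ and $\Delta=O(\ell)$. Expose the
first $n_1=\lceil n^{1-\delta}\rceil$ points. The part of one of their caps
covered by the other caps has expected measure at most $n_1p^2=o(p)$. With
probability $1-o(1)$, at least $n_1/2$ of these caps therefore have disjoint
subsets of measure $(1-o(1))p$. The remaining points put at least $X_j$ points
in the $j$th subset, where the $X_j$ are independent Poisson variables with
mean $(1-o(1))k$. For $t=\lceil(1-2\delta)\Delta\rceil$, Stirling's formula and
\eqref{eq:rate} give
\[
 \Pp\{X_j=t\}\ge e^{-\cI(t)-o(\ell)}\ge n^{-1+2\delta-o(1)}.
\]
This is much larger than $1/n_1$, which proves the lemma.
\end{proof}

\begin{lemma}[A dense cluster]\label{lem:cluster}
There are absolute constants $C_2,c>0$ such that, if $k\le\ell$ and
$\kappa\ge C_2$, then $\|B\|\ge c\,\Xi$ with probability $1-o(1)$.
\end{lemma}

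\begin{proof}
The hypotheses force $d=O(\ell/\log\ell)$, and hence $\tau\to1$. Doubling the
angular radius of a cap multiplies its measure by at most $2^{d-1}$. A maximal
family of disjoint caps $\cC(x)$ therefore has at least
$2^{1-d}/p=n^{1-o(1)}$ members.

Put $\beta^2=w/(4(w+d))$. For $y\in\cC(x)$, let $\phi_y$ be the angle between
$x$ and $y$, and let $s_y=\sin\phi_y/\sqrt{1-\tau^2}$. The \emph{core} of the
cap is $\{s_y\le\beta\}$, and its \emph{shell} is
$\{\beta<s_y\le\sqrt{1-\beta^2}\}$. For $y$ in the core and $y'$ in the shell,
\[
 \cos^2\phi_y\cos^2\phi_{y'}\ge1-\sin^2\phi_y-\sin^2\phi_{y'}\ge\tau^2.
\]
So $y$ and $y'$ are adjacent whenever their components orthogonal to $x$ have
nonnegative inner product. For independent uniform points of the two regions,
this has probability $1/2$.

Consider a Poisson process of intensity $(n/10)\sigma$ inside the sample. We
have $\beta^2\le1/4$ and $d\beta^2\le w$. By Lemma~\ref{lem:caps}(c), the mean
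counts in the core and shell satisfy
\[
 \mu_1\ge ck\beta^d,\qquad \mu_2\ge cke^{-w},\qquad \mu_1+\mu_2\le\ell/10.
\]
Let $m_1=\lceil\kappa/C_2\rceil$ and $m_2=\lceil\ell/(C_2w)\rceil$. Both are at
most $\ell\le ke^w$. The two counts equal $m_1$ and $m_2$ with probability at
least
\[
 n^{-1/10}\Bigl(\frac{\mu_1}{m_1}\Bigr)^{m_1}\Bigl(\frac{\mu_2}{m_2}\Bigr)^{m_2}
 \ge n^{-1/10}e^{-Cm_1(w+d\log(1/\beta))-Cm_2w}\ge n^{-1/10-C/C_2}\ge n^{-1/2},
\]
provided $C_2$ is large. Given these counts, at least a quarter of the
core--shell pairs are edges with probability at least $1/3$. Disjoint caps are
independent, so this occurs in some cap with probability $1-o(1)$. Testing $B$
on the indicators of the two vertex sets gives
$\|B\|\ge(1/4-p)\sqrt{m_1m_2}\ge c\,\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Pass to a subsequence on which $k/\theta^2\to\nu$ and the same term attains the
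maximum defining $\theta$. Steps 1 and 2 show that $\|B\|\ge(1-\eps)\rho_0$
with probability $1-o(1)$.

\proofstep{Step 1: The case $\nu=0$.}
Here $\rho_0\sim\theta$. If $\theta^2=\Delta-k$, use Lemma~\ref{lem:hub} and
$\|Be_i\|\ge(1-p)\sqrt{\deg(i)}$. If $\theta=k\tau$, let
$x_i=\sqrt d\langle U_i,e_1\rangle$. Then $\E x_i^4\le3$, so $\|x\|^2/n\to1$ in
probability. The U-statistic $x^\top Bx$ has mean $n(n-1)\lambda_1$ and
variance at most $C(n^3\lambda_1^2+n^2p)$. Chebyshev's inequality gives
$\|B\|\ge(1-o(1))k\tau$.

\proofstep{Step 2: The case $\nu>0$.}
Now $k\to\infty$ and $k\tau^2=O(1)$, so $\tau\to0$ and $d\gg L$. The local
condition holds by Proposition~\ref{prop:sparse} or \ref{prop:dense}. If
$\nu=1$ or $\theta=k\tau$, Proposition~\ref{prop:lower} applies.

Otherwise $\theta^2=\Delta-k$ and $0<\nu<1$. Then $k\le3\ell$, so
Lemma~\ref{lem:balls} applies. Take the vertex given by Lemma~\ref{lem:hub}
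with $\delta=\delta_1$. In its spanning tree, delete every irregular vertex
other than the root, together with its descendants. For fixed $S$, what remains
contains a tree of depth $S$ in which the root has
$(1+\nu-O(\delta_1))\theta^2$ children, and all other internal vertices have
the same number $(\nu-O(\delta_1))\theta^2$ of children. Divide the adjacency
matrix of this tree by $\theta$ and restrict it to radial vectors. As
$\delta_1\to0$, it tends to the $(S+1)\times(S+1)$ corner of the Jacobi matrix
with zero diagonal and off-diagonal entries
$\sqrt{1+\nu},\sqrt\nu,\sqrt\nu,\ldots$. The infinite matrix has eigenvalue
$1+\nu$, with square-summable eigenvector
\[
 \bigl((1+\nu)^{-1/2},\,1,\,\nu^{1/2},\,\nu,\,\nu^{3/2},\ldots\bigr).
\]
For large $S$ and small $\delta_1$, the tree therefore has norm at least
$(1-\eps/2)\rho_0$. If $W$ is its vertex set, the same bound holds for
$\|A_W\|$, while $\|A_W-B_W\|\le p|W|=o(1)$.

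\proofstep{Step 3: The cluster term.}
Lemma~\ref{lem:caps}(a) gives $\tau\ge(2d)^{-1/2}$, and so
\begin{equation}\label{eq:Xi}
 \Xi\le C\ell/\sqrt d\le C\ell\tau,\qquad \Xi\le C\sqrt\kappa\,\theta.
\end{equation}
If $k\ge\ell$ or $\kappa\le C_2$, then $\Xi\le C\rho_0$, and Steps 1--2 with
$\eps=1/2$ give $\|B\|\ge c\,\Xi$. Otherwise Lemma~\ref{lem:cluster} applies.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:order}--\ref{cor:bounded}]
By \eqref{eq:deg}, $\rho_0\asymp\sqrt k+k\tau+\sqrt{\ell/w}$, which gives the
order of the norm. For the leading constant, we check that $\Xi=o(\rho_0)$
using \eqref{eq:Xi}. If $d\gg\ell/\log\ell$, then $\kappa\to0$. If $k\gg\ell$,
then $\ell\tau=o(k\tau)$. Along a subsequence with $d=O(\ell/\log\ell)$ and
$k=O(\ell)$, we have $\tau\to1$, and $d\gg(\ell/k)^2$ gives
$\ell/\sqrt d=o(k\tau)$. This proves Corollary~\ref{cor:order}.

In Corollary~\ref{cor:critical}, $\Delta/k\to\alpha_b$ and $L\sim\ell$.
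Lemma~\ref{lem:caps}(a) gives $k\tau^2\to\infty$ in the first case and
$k\tau^2\to2b/\zeta$ in the second. In Corollary~\ref{cor:bounded},
$w\sim\log\ell$ and $\rho_0^2\sim\Delta\sim\ell/\log\ell$. Both statements now
follow from Corollary~\ref{cor:order}.
\end{proof}

\appendix

\section{Spherical cap estimates}\label{app:caps}

Let $c_d(1-t^2)^{(d-3)/2}$ be the density of $\langle U_1,U_2\rangle$, and let
$P_j^{(d)}$ be the Gegenbauer polynomial normalized by $P_j^{(d)}(1)=1$. We use
the following consequences of the Funk--Hecke formula and Laplace's integral,
derived in \cite[Appendix~A]{FZ}. The operator $T$ vanishes on constants and
acts on spherical harmonics of degree $j\ge1$ by
\[
 \lambda_j=\lambda_1P_{j-1}^{(d+2)}(\tau),\qquad
 \lambda_1=\frac{c_d}{d-1}(1-\tau^2)^{(d-1)/2}.
\]
Moreover, $P_1^{(d)}(t)=t$, and $|P_j^{(d)}(t)|\le t^2+(1-t^2)/(d-1)$ for
$j\ge2$. The kernel $K_\perp$ is a nonnegative combination of the functions
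$P_j^{(d)}(\langle x,y\rangle)$, $j\ge2$, with total weight
$\tr T_\perp^2\le p$. Hence
\begin{equation}\label{eq:Kperp}
 |K_\perp(x,y)|\le p\Bigl(\langle x,y\rangle^2+\frac1{d-1}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
A cap of angular radius $\arcsin s$ has measure
$c_d\int_0^su^{d-2}(1-u^2)^{-1/2}\,du$. The substitution $u\mapsto\beta u$
proves the bounds in (c). The last assertion of (c) holds because the sine of
an angle is at most its chord. The same substitution, applied to a hemisphere,
gives $p\le(1-\tau^2)^{(d-1)/2}$. This is the upper bound in (a).

Put $\Gamma=(d-1)\tau^2/(1-\tau^2)$. Let $\overline\Phi$ be the Gaussian upper
tail, and let $G$ be a standard Gaussian vector in $\mathbb R^{d-1}$. Since
$\overline\Phi$ is convex and decreasing on $[0,\infty)$,
\[
 p=\E\,\overline\Phi\bigl(\|G\|\tau/\sqrt{1-\tau^2}\bigr)
 \ge\overline\Phi(\sqrt\Gamma).
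\]
Thus $\Gamma\ge(2-o(1))L$, which completes (a).

By (c), for $t\ge\tau$,
\begin{equation}\label{eq:tail}
 \Pp\{\langle U_1,U_2\rangle\ge t\}
 \le p\exp\Bigl(-\frac{(d-1)(t^2-\tau^2)}{2(1-\tau^2)}\Bigr).
\end{equation}
Integrating this with $t^2-\tau^2\ge2\tau(t-\tau)$ gives
$p\tau\le\lambda_1\le p\tau(1+1/\Gamma)$. The remaining claims in (b) follow
from the formula for $\lambda_j$ and from $1/(d+1)\le\tau^2$.

For (d), we may assume $x\ne-y$. Every point of $\cC(x)\cap\cC(y)$ has inner
product at least $t=2\tau/\|x+y\|$ with the unit vector in the direction of
$x+y$. Since $t^2-\tau^2\ge\tau^2\|x-y\|^2/4$, the claim follows from
\eqref{eq:tail}.
\end{proof}

\section{Proof of the kernel matrix estimate}

We use three known inequalities, with any fixed $D'>0$.
\begin{enumerate}
\item[(1)] Decoupling \cite{dlPM}. Let $(U_j')$ be an independent copy of
$(U_j)$, and let $G^0=(K(U_i,U_j')\one_{\{i\ne j\}})$ for a symmetric kernel
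$K$. Then $\Pp\{\|[K]\|>t\}\le C\,\Pp\{C\|G^0\|>t\}$.
\item[(2)] Matrix Chernoff \cite{Tropp}. For independent matrices
$0\preceq Y_j\preceq RI$ of dimension at most $n$, we have
$\|\sum Y_j\|\le(1+\eps)\|\sum\E Y_j\|+C_{\eps,D'}R\ell$ with probability at
least $1-n^{-D'}$.
\item[(3)] The Hilbert covariance bound \cite[Section~3.1]{FZ}. For $n$ i.i.d.\
vectors in a separable Hilbert space with $\|\phi_i\|^2\le v$, we have
$\|\sum\phi_i\otimes\phi_i\|\le C_{D'}(n\|\E\phi_1\otimes\phi_1\|+v\ell)$ with
probability at least $1-n^{-D'}$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We first follow \cite{FZ} to prove the bound with a constant $C$ in place of
$1+\eps$. Let $G=(K(U_i,U_j'))_{i,j}$. By rotational invariance, every section
$K(x,\cdot)$ has squared $L^2$ norm at most $v$. It is very likely that all
entries of $G$ are at most $b$ in absolute value. By Bernstein's inequality, it
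is then very likely that all columns have squared norm at most
$R=2nv+Cb^2\ell$.

Given $(U_i)$, the columns are independent. Their second-moment matrix is the
Gram matrix of the sections $K(U_i,\cdot)$, which by (3) has norm at most
$C(n\|T_K\|^2+v\ell)$. Applying (2) to the outer products of the columns,
truncated at squared norm $R$, gives
\[
 \|G\|^2\le C\bigl(n^2\|T_K\|^2+nv\ell+b^2\ell^2\bigr).
\]
Since $\|G^0\|\le\|G\|+b$, (1) gives the preliminary bound.

To improve the constant, put $\zeta=\sqrt{v\ell/n}$. Let $K'$ be the sum of the
harmonic components of $K$ whose eigenvalues exceed $\zeta$ in absolute value.
Its rank is at most $v/\zeta^2\le n$. By the addition formula,
$K'(x,y)=\phi(x)^\top S\phi(y)$, where $S$ is a diagonal sign matrix,
$\|\phi(x)\|^2\le v/\zeta$, and $\|\E\phi(U_1)\phi(U_1)^\top\|\le\|T_K\|$. By
(2),
\[
 \|[K']\|\le\Bigl\|\sum_i\phi(U_i)\phi(U_i)^\top\Bigr\|+\frac v\zeta
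 \le(1+\eps)n\|T_K\|+C_\eps\frac{v\ell}{\zeta}.
\]
The preliminary bound applies to $K-K'$, with operator norm at most $\zeta$,
second moment at most $v$, and $b+v/\zeta$ in place of $b$. Since
$n\zeta=v\ell/\zeta=\sqrt{nv\ell}$, adding the two estimates proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADK} J.~Alt, R.~Ducatez, and A.~Knowles. Extremal eigenvalues of
critical Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 49, 2021.
\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the
largest eigenvalue for nonnull complex sample covariance matrices.
\emph{Ann. Probab.} 33, 2005.
\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles. Largest
eigenvalues of sparse inhomogeneous Erd\H os--R\'enyi graphs.
\emph{Ann. Probab.} 47, 2019.
\bibitem{CZ} Y.~Cao and Y.~Zhu. Spectra of high-dimensional sparse random
geometric graphs. arXiv:2507.06556.
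\bibitem{dlPM} V.~H. de la Pe\~na and S.~J. Montgomery-Smith. Decoupling
inequalities for the tail probabilities of multivariate U-statistics.
\emph{Ann. Probab.} 23, 1995.
\bibitem{DMSWX} H.~Du, C.~Mao, N.~Sun, Y.~Wu, and J.~Xu. Resolution of the
detection threshold conjecture for random geometric graphs in the $d>n$ regime.
arXiv:2607.02013.
\bibitem{FM} Z.~Fan and A.~Montanari. The spectral norm of random inner-product
kernel matrices. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random
graphs. \emph{Random Structures Algorithms} 27, 2005.
\bibitem{FZ} M.~Fernandez V and Y.~Zhu. Spectral concentration and recovery in
sparse high-dimensional random geometric graphs. arXiv:2607.14304.
\bibitem{KRM} C.~Kaushik, J.~Romberg, and V.~Muthukumar. A general technique
for approximating high-dimensional empirical kernel matrices. Preprint, 2025.
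\bibitem{KS} M.~Krivelevich and B.~Sudakov. The largest eigenvalue of sparse
random graphs. \emph{Combin. Probab. Comput.} 12, 2003.
\bibitem{LMSY22} S.~Liu, S.~Mohanty, T.~Schramm, and E.~Yang. Testing
thresholds for high-dimensional sparse random geometric graphs.
\emph{STOC}, 2022.
\bibitem{LMSY23} S.~Liu, S.~Mohanty, T.~Schramm, and E.~Yang. Local and global
expansion in random geometric graphs. \emph{STOC}, 2023.
\bibitem{Penrose} M.~Penrose. \emph{Random Geometric Graphs}. Oxford University
Press, 2003.
\bibitem{TY} K.~Tikhomirov and P.~Youssef. Outliers in spectrum of sparse
Wigner matrices. \emph{Random Structures Algorithms} 58, 2021.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\end{thebibliography}

\end{document}
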